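# Observation-Limited Attacks on Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an attacker must observe in order to manipulate a stochastic bandit algorithm. If the attacker cannot see the current arm, the best algorithms lose only $O(C)$ to $C$ corrupted rounds. If it can, logarithmically many corruptions defeat every algorithm with logarithmic regret. We give the attacker a total of $B$ nats of information about the current arms and determine the resulting damage in Bernoulli bandits. For algorithms with logarithmic regret, the optimal coefficient of $C$ is $e^{\Theta(\sqrt B)}$. We find the exact constant in the exponent, and attain it with one algorithm that knows neither $B$ nor $C$ and keeps the Lai–Robbins constant. We also find the sharp threshold, of order $\log^2T$ nats, at which an attacker can force every asymptotically optimal algorithm onto a target arm.

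## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses an arm and sees the reward of that arm alone. When rewards are clicks or reviews, an interested party can falsify some of them. The harm this does depends on what that party sees.

A *strong* adversary sees the chosen arm before deciding whether to corrupt. It can steer no-regret algorithms at sublinear cost [Jun et al., 2018, Liu and Shroff, 2019]. A *weak* adversary must decide first. Xu et al. [2021] showed that UCB, $\epsilon$-greedy and Thompson sampling fail even against a weak attack that never observes the learner. Other algorithms withstand every weak adversary, at a cost linear in the corruption level $C$ [Lykouris et al., 2018, Gupta et al., 2019, Zimmert and Seldin, 2021]. Jin and Zhou [2026] recently combined such a guarantee with asymptotically optimal regret for Gaussian rewards.

These defences rely on keeping the exploration rounds secret. Our goal is to measure how quickly they degrade as the secret leaks. We treat observation as a second budget of $B$ nats, which the attacker may spend whenever it likes. A change of measure turns the known guarantees into the bound $e^B\cdot O(\log T+C)$. We show that the correct answer is
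$$
\text{(uncorrupted regret)}\;+\;C\exp\big((2\sqrt J+o(1))\sqrt B\big),
$$
where $J$ is explicit. For the instance simulated by Xu et al., with means $0.9$ and $0.8$, asymptotically optimal algorithms have $J\approx1.00$.

Our work differs from the closest results in three ways. First, the papers above, and the comparison of the two adversaries by Liu et al. [2024], concern the endpoints $B=0$ and $B=\infty$. Tang et al. [2026] study leaked exploration in a different setting, that of learning dynamics in games. Second, the attack of Xu et al. exploits mean based algorithms, whereas ours applies to every algorithm with logarithmic regret, including robust ones. Third, our defence borrows inverse-evidence exploration and a weighted potential from Jin and Zhou, whose analysis needs corruptions to be fixed before the arm is drawn. The new step is to bound the information needed to manufacture false evidence.

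## 2 Preliminaries

There are $K$ arms and $T$ rounds. The rewards $r_{t,i}$ are independent Bernoulli variables with means $1>\mu_1>\mu_2\ge\dots\ge\mu_K\ge0$. Let $n_i(t)$ count the pulls of arm $i$ up to time $t$. The regret is $R(T)=\sum_i(\mu_1-\mu_i)n_i(T)$. Logarithms are natural and $\mathrm{kl}$ is the Bernoulli relative entropy, so $\mathrm{kl}(0,x)=\log\frac1{1-x}$.

Round $t$ proceeds as follows.

1. The learner chooses a distribution $\pi_t$ over the arms.
2. The environment draws $r_t$. The attacker sees it and the whole past, and names a *blind rate* $q_t\in[0,1]$.
3. The learner draws $I_t\sim\pi_t$. The attacker sees $I_t$, chooses an *actual rate* $q'_t$, and draws $Z_t\sim\mathrm{Bernoulli}(q'_t)$.
4. If $Z_t=1$, the attacker replaces $r_t$ by any vector in $[0,1]^K$. The learner receives coordinate $I_t$.

Write $q(1)=q$ and $q(0)=1-q$.

**Definition 1** (Observation-limited attacks). *For $C\ge1$ and $B\ge0$, a $(C,B)$-attack is one for which, almost surely,*
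$$
\sum_{t=1}^TZ_t\le C\qquad\text{and}\qquad\sum_{t=1}^T\log\frac{q'_t(Z_t)}{q_t(Z_t)}\le B.
$$

Thus seeing the current arms can make a corruption schedule at most $e^B$ times more likely. This is a sequential form of max-information [Dwork et al., 2015] and maximal leakage [Issa et al., 2020]. The weak adversary has $B=0$ and the strong adversary has $B=\infty$.

The definition also covers a weak adversary helped by an informant who sees $I_t$, provided the informant's transcript, including its timing, lies in a fixed set of size $e^B$. To see this, fix the attacker's coins and put $q'_t=Z_t$. Among transcripts consistent with the past, let $q_t$ be the fraction that would cause a corruption now. The product of the $q_t(Z_t)$ is then at least $e^{-B}$, by telescoping.

**Definition 2** (Efficient algorithms). *For $A\ge1$, an algorithm is $A$-efficient if, without corruption, on every instance as above with its arms in any order, each suboptimal arm satisfies*
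$$
\limsup_{T\to\infty}\frac{\mathbb E\,n_i(T)}{\log T}\le\frac{A}{\mathrm{kl}(\mu_i,\mu_1)}.
$$
*The algorithm may know $T$.*

The case $A=1$ is asymptotic optimality [Lai and Robbins, 1985]. The constant governing our results is
$$
J=\int_0^1\log\frac{\mu_1}{(1-\mu_2)^{\alpha/A}-(1-\mu_1)}\,d\alpha .
$$

## 3 Observation-Limited Attack

The attack makes the arms in a set $G$ appear to pay zero. It corrupts the first $C_0$ rounds blindly. Afterwards it corrupts at the decaying rate $C_0/t$, and spends information only when the learner is about to see a success from $G$.

**Algorithm 1: Observation-Limited Attack**

*Parameters:* a set $G$, times $C_0\le T_0$, and budgets $C,B$. In round $t$:

1. If $t\le T_0$ and the corruption budget permits, set $q_t=\min\{1,C_0/t\}$. Otherwise set $q_t=0$.
2. If $I_t\in G$, $r_{t,I_t}=1$, and at least $\log(1/q_t)$ nats remain, spend that amount and set $q'_t=1$. Otherwise set $q'_t=q_t$.
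3. If $Z_t=1$, set the rewards of all arms in $G$ to zero.

This is a $(C,B)$-attack, and its blind rates depend only on the time and its own past decisions.

## 4 Vulnerability of Efficient Bandit Algorithms

**Theorem 1.** *Let the means be distinct and positive. For every $A$-efficient algorithm and $\varepsilon>0$, there are $\delta,B_0>0$ with the following property. For every $B\ge B_0$ and all sufficiently large $T$, some $(C,B)$-attack with $C\ge T^\delta$ gives*
$$
\mathbb E R(T)\ge C\exp\big((2\sqrt J-\varepsilon)\sqrt B\big).
$$

Since $C\ge T^\delta$, no logarithmic additive term can absorb this regret.

The square root has a simple explanation. An efficient learner checks an apparently bad arm a bounded number of times per unit of $\log t$, on average. Intercepting a check at time $C_0e^s$ costs $s$ nats. Sustaining the deception until time $C_0e^u$ therefore costs order $u^2$ nats. The constant $J$ also accounts for checks at which the good arm fails by chance, the effect behind the heavy regret tails of Fan and Glynn [2025].

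The proof uses efficiency only for one arm in one instance. It therefore applies, with some $A$, to every algorithm with $O(\log T)$ regret, such as Tsallis-INF. If the algorithm does not use the horizon, the proof gives more. For any $B(T)\to\infty$, however slowly, $o(T)$ corruptions cause $\Omega(T)$ regret along a sequence of horizons.

## 5 An Optimally Robust Algorithm

Our algorithm chooses a leader among well-sampled arms and calls the other arms *challengers*. It bets that each challenger is worse than the leader, and explores less as the winnings grow. Each bet is settled against the leader's mean *at the time of the pull*. A later rise in that mean cannot turn old observations into evidence, as it does in the attack of Xu et al.

Let $\lambda(d\gamma)=\gamma e^{-\gamma}d\gamma$ on $(0,\infty)$, and define
$$
m_\gamma(x,v)=\Big(\frac{e^{-\gamma x}}{1-v+ve^{-\gamma}}\Big)^{1/A}.
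$$

**Algorithm 2: Settled-Bet Sampling**

*Parameter:* $A\ge1$. Initially $W_i(\gamma)=1$ for all $i,\gamma$. In round $t$:

1. Let $\bar\mu_i$ be the total observed reward of arm $i$ divided by $n_i(t-1)+1$.
2. Call $i$ *eligible* if $\sum_{s<t}\pi_{s,i}\ge(t-1)/(2K)$. The leader is an eligible arm with the largest $\bar\mu_i$. Call that value $v_t$.
3. Put $Q_{t,i}=\int W_i\,d\lambda$. Give each challenger probability
$$\pi_{t,i}=\tfrac1K\min\{1,(1-v_t)^2/Q_{t,i}\},$$
and give the rest to the leader.
4. If challenger $i$ is pulled and returns $x$, multiply $W_i(\gamma)$ by $m_\gamma(x,v_t)$ for every $\gamma$.

Some arm is always eligible. The leader has probability at least $1/K$, so it is still eligible in the next round.

**Theorem 2.** *For every $\varepsilon>0$ there is $D=D(\boldsymbol\mu,A,\varepsilon)$ such that, for all $T,C,B$, every $(C,B)$-attack and every $i\neq1$, Algorithm 2 satisfies*
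$$
\mathbb E\,n_i(T)\le\frac{(1+\varepsilon)A\log T}{\mathrm{kl}(\mu_i,\mu_1)}+D\,C\exp\big((2\sqrt J+\varepsilon)\sqrt B\big).
$$

In particular, Algorithm 2 is $A$-efficient and matches the exponent in Theorem 1. The coefficient of $\log T$ does not depend on the leak. Unlike the constant of Jin and Zhou for $B=0$, our $D$ depends on the instance.

The proof has three steps. Corrupting an unlikely pull consumes information. Raising the evidence against the best arm to $Ce^s$ consumes order $s^2$ nats, unless the attacker is lucky. Finally, the learner recovers in a time roughly proportional to the largest evidence reached.

## 6 Forcing a Target Arm

Xu et al. call an algorithm *completely vulnerable* if $o(T)$ corruptions make it pull a target arm in all but $o(T)$ rounds, with probability $1-o(1)$. This property has a sharp information threshold.

**Theorem 3.** *Let the means be distinct and positive. Fix a target $j\ge2$ and $c\in[0,1)$. Put $B=b\log^2T$ and*
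$$
b^*=\frac{(1-c)^2}{2}\cdot\frac{\mu_1+\dots+\mu_{j-1}}{\log\frac1{1-\mu_j}}.
$$

*(a) If $b>b^*$, Algorithm 1 with $C=T^c\log^2T$ makes every 1-efficient algorithm satisfy $n_j(T)/T\to1$ in probability.*

*(b) If $b<b^*$, Algorithm 2 with $A=1$ satisfies $n_j(T)/T\to0$ in probability under all $(C,B)$-attacks with $C\le T^{c+o(1)}$.*

For $c=0$, this is also the threshold for the length of an informant's transcript. The informant simply names the rounds to corrupt. The number of sets $S\subseteq[T]$ with $\sum_{t\in S}\log t\le B$ is at most $e^B\prod_{t\le T}(1+1/t)=e^B(T+1)$.

## A Appendix

Given $\mu\in(0,1)$ and $a>0$, put
$$
\phi(z)=-\log(1-\mu+\mu e^{-z}),\qquad \bar\alpha=a\,\mathrm{kl}(0,\mu).
$$
The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi'(0)=\mu$. For $0\le\alpha<\bar\alpha$, let $z(\alpha)$ solve $a\phi(z)=\alpha$, and set $J_{\mu,a}(\theta)=\int_0^\theta z(\alpha)\,d\alpha$. Then $J=J_{\mu_1,a}(1)$ at $a=A/\mathrm{kl}(0,\mu_2)$, read as a limit if $\mu_2=0$.

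We couple Algorithm 1 with a *fake run*, which uses the same learner coins but replaces all rewards in $G$ by zero. The fake run, the true rewards in $G$, and the attacker's pre-drawn blind coins are independent. The two runs agree until $T_0$ if neither budget obstructs the attack. With $I_t$ taken from the fake run, the information required is
$$
\sum_{t\le T_0:\ I_t\in G}r_{t,I_t}\log_+(t/C_0). \tag{1}
$$

### A.1 Proof for Theorem 1

Take $G=\{1\}$ and $\mu=\mu_1$. Choose $a$ slightly larger than $A/\mathrm{kl}(0,\mu_2)$, so that $J'=J_{\mu,a}(1)$ is close to $J$.

**A time preceded by little exploration.** We use the argument of Riesz's rising sun lemma. Let $M=\lfloor\log T\rfloor$. By efficiency, there is $\delta>0$ such that the fake run has $\mathbb E n_1(T)\le(1-3\delta)aM$ for large $T$.

Call $m\in[M]$ a *record* if $am-n_1(e^m)\ge al-n_1(e^l)$ for all integers $0\le l<m$. The running maximum of this sequence rises only at records, each time by at most $a$. The expected number of records is thus at least $M-\mathbb En_1(T)/a\ge3\delta M$. Hence some fixed $m\ge2\delta M$ is a record with probability at least $\delta$.

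Set $T_0=\lfloor e^m\rfloor$. If $m$ is a record, then $n_1(T_0)\le am+1$. Moreover, if the $k$th last pull of arm 1 up to $T_0$ occurs at time $t\ge2$, then $k\le a(m+1-\log t)$.

For an integer $n\ge a$, put
$$u=n/a,\qquad C_0=e^{m+1-u},\qquad C=\lceil2uC_0\rceil+n.$$
For fixed $n$ and large $T$, we have $T^\delta\le C\le3uC_0$. On the record event, the $k$th last pull has $\log_+(t/C_0)\le(n-k)_+/a$. So at most $n$ pulls occur after $C_0$. Given the fake run, (1) is stochastically dominated by
$$
\Sigma=\frac1a\sum_{k=1}^nkX_k,\qquad X_k\text{ i.i.d. Bernoulli}(\mu).
$$
The expected number of blind corruptions is at most $C_0(1+\log(e^m/C_0))=uC_0$. With probability at least $1/2$, there are at most $2uC_0$ of them. By independence, for large $T$,
$$
\mathbb ER(T_0)\ge\tfrac{\delta}{4}(\mu_1-\mu_2)\,e^m\,\Pr(\Sigma\le B). \tag{2}
$$

**The information budget.** Let $z_*=z(1)$. Substitution and integration by parts give
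$$
a\int_0^{z_*}z\phi'(z)\,dz=J',\qquad a\int_0^{z_*}\phi(z)\,dz=z_*-J'.
$$
Tilt the law of $X_k$ by the density $\exp(\phi(y_k)-y_kX_k)$, where $y_k=z_*k/n$. Its mean becomes $\phi'(y_k)$. Under the tilted law, Riemann sums show that

- $\Sigma$ has mean $(1+o(1))J'u^2/z_*^2$ and variance $O(u^3)$;
- the total log density has mean $u-2J'u/z_*+o(u)$ and variance $O(u)$.

Fix a small $\zeta>0$ and take $n=\lfloor(1-\zeta)az_*\sqrt{B/J'}\rfloor$. Chebyshev's inequality and a change of measure give, as $B\to\infty$,
$$
\Pr(\Sigma\le B)\ge\exp\big(-u+2J'u/z_*-o(u)\big).
$$
Since $e^m/C\ge e^{u-1}/(3u)$, inequality (2) yields
$$\mathbb ER(T)/C\ge\exp\big(2(1-\zeta)\sqrt{J'B}-o(\sqrt B)\big).$$
This proves the theorem. $\square$

For the final claim of Section 4, note that $\Sigma\le B$ surely once $B\ge n^2/a$. Then (2) is $\Omega(T_0)$ uniformly in $n$, while $C/T_0=O(ue^{-u})$. For each $n$, choose $T_0$ so large that $B(T_0)\ge n^2/a$, and let $n\to\infty$.

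### A.2 Lemmas for Algorithm 2

Fix $\eta>0$ such that $2\eta$ is smaller than every nonzero difference of means. Implicit constants may depend on the instance, $A$, and fixed parameters such as $\eta$. They never depend on $T,C,B$, the attack, or the parameter $\beta$ below.

Define the *charge* of arm $i$ and the total charge by
$$
H_i=\sum_{t:\ I_t=i,\ Z_t=1}\log\Big(1+\frac1{C\pi_{t,i}}\Big),\qquad H=\sum_iH_i.
$$

**Lemma 4.** $\mathbb Ee^H\le e^{B+K}$.

*Proof.* Let
$$
\xi_t=\frac{q_t(Z_t)}{q'_t(Z_t)}\Big[\Big(1+\frac1{C\pi_{t,I_t}}\Big)e^{-K/C}\Big]^{Z_t}.
$$
Condition on the past, $r_t$ and $q_t$. Averaging first over $Z_t$ and then over $I_t$ gives at most $1-q_t+q_t(1+K/C)e^{-K/C}\le1$. Hence $\mathbb E\prod_t\xi_t\le1$. By Definition 1, $\prod_t\xi_t\ge e^{H-B-K}$. $\square$

**Regular rounds.** The uncorrupted rewards at successive pulls of an arm form an i.i.d. sequence, which we extend indefinitely. Let $N$ be the least integer such that, for every arm and every $k\ge N$, the first $k$ terms have average within $\eta/2$ of their mean. By Hoeffding's inequality, $N$ has an exponential tail.

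Put $t_*=\lceil16KC/\eta\rceil$. Call round $t$ *regular* if $t>t_*$ and every eligible arm has $|\bar\mu_i-\mu_i|\le\eta$. This is determined before the round. In a regular round, the leader has the largest true mean among eligible arms.

By Azuma's inequality, all eligible arms have $n_i(t-1)\ge(t-1)/(4K)$ except with probability exponentially small in $t$. Also $|\bar\mu_i-\mu_i|\le\eta/2+(C+1)/n_i$ whenever $n_i\ge N$. Thus a round $t>t_*$ is irregular with probability $O(e^{-\Omega(t)})$. If $\sigma$ is the last irregular round, it follows that
$$
\mathbb E\sigma=O(C),\qquad \sum_t t\sqrt{\Pr(t\text{ irregular})}=O(C^2),\qquad \Pr(\sigma>t_*)=O(e^{-\Omega(C)}). \tag{3}
$$

**Moments of the evidence.** Write $Q_t=Q_{t,i}$ for a fixed arm. Since $m_\gamma\le1/(1-v_t)$, the evidence $Q'$ after a challenger pull satisfies
$$
\pi_{t,i}Q'\le1,\qquad \pi_{t,i}Q'^2\le Q_t. \tag{4}
$$
Summing expected increments gives $\mathbb EQ_t\le t$, and then $\mathbb EQ_t^2\le t^2$. Also $1/\pi_{t,i}\ge Q_t$ for a challenger, so a corrupted challenger pull is charged at least
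$$
s_t:=\log(1+Q_t/C)\ge Q_t/(C+Q_t). \tag{5}
$$

Call $(i,w,\tau)$ *admissible* if

- $0<w<\mu_i$;
- $\tau\le T+1$, and the event $\{t<\tau\}$ is determined before round $t$;
- $v_t\le w$ in every regular round $t<\tau$ in which $i$ is a challenger.

For such a triple, let $Y=\max_{t<\tau}Q_t$, and let $S$ count the rounds $t<\tau$ with $\pi_{t,i}<1/K$. The next lemma adapts the potential of Jin and Zhou [2026].

**Lemma 5.** *For an admissible triple, $\mathbb ES=O\big(C+\mathbb E[H_i(C+Y)]\big)$.*

*Proof.* Let $V=\int(1+1/\gamma)W_i\,d\lambda$, which starts at 2. With $u=1-e^{-\gamma}$, we have $1\le(1+1/\gamma)u\le2$. The factor $m_\gamma(x,v)$ decreases in $x$, and
$$
m_\gamma(1,v)\le1,\qquad m_\gamma(0,v)-m_\gamma(1,v)\le u/(1-v). \tag{6}
$$
Hence the expected increase of $V$ in any round is at most 2.

Consider a regular round $t<\tau$ in which $i$ is a challenger. For $X\sim\mathrm{Bernoulli}(\mu_i)$, concavity gives
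$$
\mathbb E\,m_\gamma(X,v_t)\le\Big(\frac{1-\mu_iu}{1-v_tu}\Big)^{1/A}\le1-\frac{(\mu_i-w)u}{A}.
$$
Without corruption, $V$ therefore has drift at most $-\pi_{t,i}Q_t(\mu_i-w)/A$. When $\pi_{t,i}<1/K$, we have $\pi_{t,i}Q_t\ge(1-w)^2/K$, so this drift is at most a negative constant.

By (6), corrupting the pull adds at most $2Q_t/(1-w)$ to $V$. By (5), these additions total at most $2H_i(C+Y)/(1-w)$. Sum the drifts, use $V\ge0$, and count the irregular rounds by (3). $\square$

The following lemma is the main estimate.

**Lemma 6.** *For an admissible triple, put $\mu=\mu_i$ and $a=A/\mathrm{kl}(0,w)$. Fix $0<\theta<\min\{2,\bar\alpha\}$ and $J'>J_{\mu,a}(\theta)$. There is a constant $\beta_0>0$ such that, for every $\beta\in(0,\beta_0]$,*
$$
\theta\log(1+Y/C)\le\beta H_i+J'/\beta+\log U
$$
*for a random variable $U$ with $\Pr(U\ge x)=O(1/x)$.*

*Proof.* **One pull.** Consider a pull of challenger $i$ in a regular round $t<\tau$, and write $s=s_t$. An observed reward $x$ changes $s$ by
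$$g(x)=\log\int m_\gamma(x,v_t)\,\rho(d\gamma).$$
Here $\rho$ is the probability measure proportional to $W_i\,d\lambda$ plus an atom of mass $C$ at $\gamma=0$. The function $g$ is decreasing. Since $1\le m_\gamma(0,v_t)\le e^{1/a}$, inequality (5) gives
$$
0\le g(0)\le\min\{1/a,\ e^{1/a}s\}. \tag{7}
$$

We claim that, for $X\sim\mathrm{Bernoulli}(\mu)$,
$$
\mathbb Ee^{\alpha g(X)}\le1\qquad(0\le\alpha\le\bar\alpha). \tag{8}
$$
Put $p=\bar\alpha/A>1$, $d=1-w$ and $y=e^{-\gamma}$, so that $d^p=1-\mu$. Since $v_t\le w$,
$$
\mathbb E\,m_\gamma(X,v_t)^{\bar\alpha}\le\frac{d^p+y^p-(dy)^p}{(d+y-dy)^p}\le1.
$$
The last step uses convexity of $x^p$: the pair $(dy,\ d+y-dy)$ has the same sum as $(d,y)$ and is more spread out. Jensen's inequality over $\rho$ proves (8) at $\bar\alpha$. Monotonicity of moments gives the smaller exponents.

**The potential.** Take a large integer $m$. Put $\kappa=\theta/m$ and $z_k=z((k+1)\kappa)$ for $0\le k\le m$. Define
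$$
\Psi(s)=\prod_{k=1}^m\big(1+e^{\kappa(s-h_k)}\big),\qquad h_k=\frac{z_k}\beta+\frac2{\sqrt\beta}.
$$
As $m\to\infty$, the sum $\kappa\sum_{k=1}^mz_k$ tends to $J_{\mu,a}(\theta)$. Fixing $m$ large and then $\beta_0$ small gives
$$
\log\Psi(s)\ge\theta s-J'/\beta. \tag{9}
$$
Expanding the product writes $\Psi$ as a positive combination of functions $e^{\alpha s}$ with $0\le\alpha\le\theta$. So (8) implies
$$
(1-\mu)\Psi(s+g(0))+\mu\Psi(s+g(1))\le\Psi(s). \tag{10}
$$

We next show that, for $\beta_0$ small enough,
$$
(1-\mu+\mu e^{-\beta s})\,\Psi(s+g(0))\le\Psi(s). \tag{11}
$$
Equivalently, $\log\Psi$ increases by at most $\phi(\beta s)$ between $s$ and $s+g(0)$. Assume $1/a\le1/\sqrt\beta$, and let $l$ count the indices $k\ge1$ with $z_k\le\beta s$. On $[s,s+1/a]$,
$$
(\log\Psi)'\le l\kappa+e_\beta,\qquad e_\beta=\theta e^{-\kappa/\sqrt\beta}=o(\beta).
$$
There are two cases.

- If $\beta s\ge z_0$, then $a\phi(\beta s)\ge(l+1)\kappa\ge l\kappa+e_\beta$. The bound $g(0)\le1/a$ finishes this case.
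- If $\beta s<z_0$, then $l=0$. By (7) and concavity of $\phi$, the increase is at most $e_\beta e^{1/a}s\le\beta s\,\phi(z_0)/z_0\le\phi(\beta s)$.

This proves (11).

**Summing over rounds.** Let $U_t=\Psi(s_t)e^{-\beta H_i(t)}$, stopped at $\tau$, where $H_i(t)$ is the charge before round $t$. Only challenger pulls of $i$ can increase $U_t$.

Consider such a pull in a regular round. If the true reward is 0, corruption cannot increase $U_{t+1}$. If it is 1, the attacker either leaves it alone, or obtains at most $g(0)$ and is charged at least $s$. Inequalities (10) and (11) cover these two choices and hence their mixtures. So $U_t$ has nonpositive drift in regular rounds.

In an irregular round, use $\Psi(0)\le\Psi(s)\le\Psi(0)e^{2s}$ and $\Psi(0)\le2^m$. A pull increases $U_t$ by at most $2^m(2Q'/C+Q'^2/C^2)$. By (4), the drift is at most $2^m(2/C+Q_t/C^2)$. These bounds have expected sum $O(1)$ over irregular rounds, by (3), Cauchy–Schwarz and $\mathbb EQ_t^2\le t^2$.

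Stopping when $U_t$ first reaches $x$ gives $\Pr(\max_tU_t\ge x)=O(1/x)$. Take $U=\max_tU_t$ and apply (9). $\square$

**Lemma 7.** *Fix $w\in(\mu_i+\eta,1)$ and $0<d<\mathrm{kl}(\mu_i+\eta,w)$. On any run in which $i$ is a challenger and $v_t\ge w$ for all $t\ge t_0$,*
$$
n_i(T)\le(A/d)\log T+O(t_0+C+N)+n',
$$
*where $n'$ counts challenger pulls with $Q_t\ge T$. Moreover, $\mathbb En'\le1$.*

*Proof.* The function $-\gamma(\mu_i+\eta)-\log(1-w+we^{-\gamma})$ has supremum $\mathrm{kl}(\mu_i+\eta,w)$ over $\gamma>0$. It therefore exceeds $d$ on a compact interval $\Gamma$ with $\lambda(\Gamma)>0$.

Compare $A\log W_i(\gamma)$ with its value had every pull been an uncorrupted bet against $w$. Each corruption loses at most $\gamma$, and each pull before $t_0$ loses at most $2\gamma$. After $n\ge N$ pulls, for $\gamma\in\Gamma$,
$$A\log W_i(\gamma)\ge nd-\gamma(C+2t_0).$$
Hence $Q_t\ge T$ whenever $n\ge(A/d)\log T+O(t_0+C+N)$. Finally, a challenger with $Q_t\ge T$ is pulled with probability at most $1/T$. $\square$

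### A.3 Proof for Theorem 2

The triple $(1,\mu_2+\eta,T+1)$ is admissible and has $\bar\alpha>1$. Take $\eta$ small and $\theta>1$ close to 1. Then $J'$ in Lemma 6 can be as close to $J$ as we wish, and
$$
C+Y\le C\,e^{\beta H+J'/\beta}\,U^{1/\theta}.
$$
Fix $p\in(1,\theta)$ with conjugate exponent $p'$. The tail bound on $U$ gives $\|U^{1/\theta}\|_p=O(1)$.

Fix a small $\zeta>0$, so that $H\le e^{\zeta\beta H}/(\zeta\beta)$. Decrease $\beta_0$ until $(1+\zeta)\beta_0p'\le1$. Hölder's inequality and Lemma 4 yield
$$
\mathbb E[H(C+Y)]=O\big(C\beta^{-1}e^{(1+\zeta)\beta B+J'/\beta}\big).
$$
Choose $\beta=\min\{\beta_0,\sqrt{J'/B}\}$. For small enough $\zeta$ and $J'-J$, Lemma 5 gives
$$
\mathbb ES=O\big(Ce^{(2\sqrt J+\varepsilon)\sqrt B}\big).
$$

Arm 1 is eligible in every round $t\ge2S+1$. From $t_0=\sigma+2S+1$ onward it is therefore the leader, and $v_t\ge\mu_1-\eta$. For small $\eta$, apply Lemma 7 with $w=\mu_1-\eta$ and $d=\mathrm{kl}(\mu_i,\mu_1)/(1+\varepsilon)$. Taking expectations and using (3) completes the proof. $\square$

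### A.4 Proof for Theorem 3

Put $G=\{1,\dots,j-1\}$ and $L=\mathrm{kl}(0,\mu_j)$.

**Part (a).** Take $C_0=T^c$ and $T_0=T$. Arm $j$ is optimal in the fake run, so the other arms receive $O_P(\log T)$ pulls. There are $O_P(T^c\log T)$ blind corruptions. Thus the corruption budget suffices with probability $1-o(1)$.

To bound (1), we use the Lai–Robbins change of measure. Fix $i\in G$, $x\in(0,1]$ and $0<y<x/L$. Choose $\xi\in(\mu_j,1)$ with $y\,\mathrm{kl}(0,\xi)<x$. Let $\Pr'$ refer to the fake instance with arm $i$ raised to mean $\xi$. That arm is now optimal, and it shows $k$ zeros in a row with probability $(1-\xi)^k$. By efficiency and Markov's inequality,
$$
\Pr\big(n_i(T^x)\le y\log T\big)\le T^{y\,\mathrm{kl}(0,\xi)}\Pr{}'\big(n_i(T^x)\le y\log T\big)=O\big(T^{y\,\mathrm{kl}(0,\xi)-x}\log T\big)\to0.
$$
So $n_i(T^x)\ge(x/L-o_P(1))\log T$. At $x=1$, combining this with the bound on $\mathbb En_i(T)$ gives $n_i(T)=(1/L+o_P(1))\log T$.

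Apply these facts on a finite grid of $x$ and use monotonicity. The mean of (1), given the fake run, is
$$
\sum_{i\in G}\mu_i\log T\int_c^1\big(n_i(T)-n_i(T^x)\big)\,dx\le(b^*+o_P(1))\log^2T.
$$
Its conditional variance is $O_P(\log^3T)$. Hence the information budget also suffices, and the two runs agree with probability $1-o(1)$.

**Part (b).** Enlarging $C$ if necessary, assume $C=T^{c+o(1)}$ and $C\to\infty$. By (3), we may work on the event $\sigma\le t_*$.

Put $w=\mu_j+\eta$ and $a=1/\mathrm{kl}(0,w)$. Since $b<b^*$, we can choose $\eta,\delta>0$ so small that $1-2\delta>c$ and
$$
\tfrac12(1-\delta)(1-2\delta-c)^2\,a\sum_{i\in G}\mu_i>b. \tag{12}
$$
Let $T_1=\lceil T^{1-\delta}\rceil$ and $T_2=T^{1-2\delta}$. Let $\tau$ be the first regular round whose leader is in $G$, or $T+1$ if there is none. Each triple $(i,w,\tau)$ with $i\in G$ is admissible. Write $Y_i,S_i$ for its variables.

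Suppose $\tau>T_1$. Round $T_1$ is regular, so no arm of $G$ is then eligible. Hence $S_i\ge(T_1-1)/2$ for every $i\in G$. Apply Lemma 5, stopping additionally at the first round with $Q_{t,i}>T_2$. Since $\mathbb EH\le B+K$,
$$
\Pr\big(Y_i\le T_2,\ S_i\ge(T_1-1)/2\big)=O(T_2\log^2T/T_1)\to0.
$$
Apart from an event of vanishing probability, $\tau>T_1$ therefore implies $Y_i>T_2$ for all $i\in G$.

Put $s=\log(T_2/C)$. Since $z'(0)=1/(a\mu_i)$, Lemma 6 applies with a small fixed $\theta$ and
$$J'=\frac{(1+\delta)\theta^2}{2a\mu_i},\qquad \beta=\frac{\theta}{a\mu_is}.$$
On the event $Y_i>T_2$, it gives
$$
H_i\ge\tfrac12(1-\delta)a\mu_is^2-O_P(s).
$$
By (12), these charges sum to more than $B+\Omega(\log^2T)$. Lemma 4 shows that this has vanishing probability. Thus $\tau\le T_1$ with probability $1-o(1)$.

All rounds after $\tau$ are regular, and each leader remains eligible in the next round. So the leader stays in $G$ and $v_t\ge\mu_{j-1}-\eta$. Lemma 7 now gives $n_j(T)=O_P(T^{1-\delta})$. $\square$
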